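# Nonlinear ICA from Compressible Hidden States: The Exact Threshold for Learning without Segment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) can separate sources whose distribution switches between finitely many states. When the states are hidden, existing theory usually compensates with a model of their dynamics or a restrictive mixing function. We show that it suffices for the state sequence to be compressible, and we determine how compressible it must be. For $N$ components with generic Gaussian or polynomial exponential-family parameters, the critical description length per time step is $R_N$, the information lost by optimally merging the states into $N$ groups. Below $R_N$, one estimator recovers the mixing function from a single trajectory, for every state sequence and without knowing the number of states. Above $R_N$, there are state sequences for which no estimator can reliably decide between two mixing functions that differ by a piecewise smooth map, even from an infinite trajectory. For smooth mixing we locate the threshold to within $(2\log 2)/N$. For stationary ergodic states we find a second, strictly larger, exact threshold.

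## 1 INTRODUCTION

Nonlinear ICA seeks the independent factors behind data that have passed through an unknown nonlinear map. With i.i.d. data this is impossible in general (Hyvärinen and Pajunen, 1999). It becomes possible when the distribution of the factors changes over time and each observation carries a segment label (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Hälvä and Hyvärinen (2020) removed the labels by assuming that they form a stationary Markov chain with a known number of states and an invertible transition matrix.

That result trades knowledge of the labels for knowledge of their dynamics. Real regimes, however, may follow a schedule, have long memory, react to earlier observations, or obey no probabilistic law at all. Some structure is needed, since i.i.d. states give i.i.d. data. How much is needed?

We answer this question in terms of description length. Let $c$ be a state drawn according to its long-run frequency, and let $x$ be an observation emitted in that state. Define

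$$R_k=\min_{\gamma:\{1,\dots,C\}\to\{1,\dots,k\}} I\big(c;x\mid\gamma(c)\big), \tag{1}$$

where $C$ is the number of states and $I$ denotes mutual information. Our main theorem says that $N$ components can be learned whenever the hidden sequence can be described with fewer than $R_N$ nats per step, and that no larger constant has this property. The sequence need not be stationary or persistent, and it need not be decodable from the data. The theorem also covers dimension reduction and known additive noise.

The proof has two parts. The first is a coding theorem for arbitrary emission laws: a hidden sequence of rate below $R_k$ is worth $k+1$ labelled segments, each a mixture of states, whereas one of rate above $R_k$ may be worth only $k$. The second shows that any $N+1$ independent mixtures determine the mixing function, and that $N$ never do.

## 2 BACKGROUND

We review what is known about hidden states, and then the tools we borrow.

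### 2.1 NONLINEAR ICA WITH HIDDEN STATES

Hälvä and Hyvärinen (2020) first identify the emission laws by the hidden Markov theorem of Gassiat et al. (2016), and then argue as in the labelled case. Later work relaxes their model in several directions.

- Hälvä et al. (2021) allow unknown noise and general temporal dependence, for component processes that are unconditionally independent and have time-invariant marginals.
- Song et al. (2023) add autoregression under Markov switching. Balsells-Rodas et al. (2026) treat diffeomorphic mixing with sticky recurrent switching.
- Kivva et al. (2022) and Balsells-Rodas et al. (2024) leave the states unrestricted, but require piecewise affine mixing.
- Song et al. (2024) explicitly ask for a theory with no prior on the states. Their answer assumes sparse transitions and that two consecutive observations determine the state.

Several of these models allow autocorrelation within a state, which ours does not. To our knowledge, none gives a threshold on the complexity of the hidden sequence.

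### 2.2 COMPRESSION AND PREDICTION

Logarithms are natural. A *code* is a function $\ell$ from finite strings of positive integers to $[0,\infty)$ such that $\sum_{c\in\mathbb N^T}e^{-\ell(c)}\le1$ for each $T$. The *rate* of an infinite sequence is

$$\operatorname{rate}_\ell=\limsup_{T\to\infty}\ \ell(c_1,\dots,c_T)/T. \tag{2}$$

Every lossless compressor defines a code. So does prefix Kolmogorov complexity, measured in nats, whose rate we write $\operatorname{rate}_K$. This rate is at most that of any computable code. For a stationary ergodic process it equals the entropy rate almost surely (Brudno, 1983).

We use two classical ideas. A Bayesian mixture with prior $e^{-\ell}$ predicts within $\ell(c)$ of a forecaster who knows $c$ (Solomonoff, 1978; Merhav and Feder, 1998). Conversely, a random codebook with rate above the mutual information makes the channel output look independent (Wyner, 1975; Han and Verdú, 1993). Our version of the second idea follows the second-moment argument of Hayashi (2006) and Cuff (2013).

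Crutchfield and Feldman (2003) informally compare the entropy rate of a hidden system with the capacity of its measurement channel. Ryabko (2020) selects representations of stationary series by the gap between entropy and entropy rate. Weinberger and Merhav (2017) study detection of a channel from coded transmissions. In our problem the sequence is not designed for communication, and the threshold is in general below Shannon's $I(c;x)$.

### 2.3 FUNCTIONAL TRANSCENDENCE

We will only have access to mixtures of the emission laws, so taking logarithms will not linearize the problem. The following theorem takes the place of that step.

**Theorem 1** (Ax, 1971, Theorem 3). *Let $a_1,\dots,a_n$ be germs of holomorphic functions at a point of $\mathbb C^d$, such that no nontrivial rational linear combination of them is constant. Let $r$ be the generic rank of their Jacobian matrix. Then*

$$\operatorname{trdeg}_{\mathbb C}\ \mathbb C(a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})\ge n+r.$$

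We apply it to real-analytic functions through their complexifications.

## 3 NONLINEAR ICA WITH ARBITRARY HIDDEN STATES

This section defines the model and an estimator that makes no use of a transition law.

### 3.1 MODEL DEFINITION

The subscript $t$ denotes time and $i$ a coordinate. In state $c\in\{1,\dots,C\}$ the $N$ components are independent, with joint density

$$p_c(s)=e^{Q_c(s)},\qquad Q_c(s)=\sum_{i=1}^N\sum_{v=1}^V\lambda_{c,i,v}\,s_i^v-\log Z(\lambda_c). \tag{3}$$

Here $V\ge2$ is even and $\lambda_{c,i,V}<0$. The case $V=2$ is the Gaussian model of Hälvä and Hyvärinen (2020). We observe

$$x_t=f(s_t)+\xi_t, \tag{4}$$

where $f:\mathbb R^N\to\mathbb R^M$ is an injective Borel map. Given $c_t$ and all earlier variables, $s_t$ has density $p_{c_t}$ and $\xi_t$ is independent of $s_t$ with a fixed known law. The characteristic function of the noise is nonzero almost everywhere, which includes the noise-free case. We write $P_c$ for the law of $x_t$ in state $c$.

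The states may be deterministic or random, and may depend on past observations. We assume only that their empirical frequencies converge almost surely to a fixed positive vector $\pi$.

We call $\lambda$ *generic* if its $CNV$ entries are algebraically independent over $\mathbb Q$. This holds for Lebesgue almost every $\lambda$. We say that $\lambda$ satisfies the *rank condition* if the vectors $\lambda_c-\lambda_1$ span $\mathbb R^{NV}$, as Hälvä and Hyvärinen (2020) assume.

Mixing functions carry the topology of convergence in standard Gaussian measure. A class $\mathcal F$ of injective Borel maps is *admissible* if it is a countable union of compact sets. By the Arzelà–Ascoli theorem, the class of all bi-Lipschitz embeddings is admissible. It contains the square leaky ReLU networks with invertible weights, of every depth.

### 3.2 ESTIMATION

The estimator manufactures labels from the past. It then looks for a model under which the observations sharing a label follow a mixture of the emission laws.

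We describe it for a general family $\Theta=\bigsqcup_{b\ge1}\Theta_b$. Each $\Theta_b$ is a compact metric space, and each $\theta\in\Theta_b$ specifies $C_b$ laws $P^\theta_1,\dots,P^\theta_{C_b}$ on $\mathbb R^M$ that are weakly continuous in $\theta$. For an admissible $\mathcal F$, the models $(f,\lambda)$ with $f\in\mathcal F$ and any finite number of states form such a family.

Fix finite-valued quantizers $\kappa_1,\kappa_2,\dots$ of $\mathbb R^M$ whose partitions are increasingly fine and generate the Borel sets. Fix a countable set $\mathcal T_0$ of continuous $[0,1]$-valued functions whose integrals determine finite measures. Let $\mathcal T$ consist of $\mathcal T_0$ and the indicators of all quantizer cells.

A *probe* assigns to each $t\le T$ a label $u_t$ that depends only on $t$, $T$ and $x_1,\dots,x_{t-1}$. Its label set is finite and does not depend on $T$. We use two countable families of probes.

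**Forecast probes.** Choose positive integers $m,n,C'$, and put $z_t=\kappa_m(x_t)$. Choose a stochastic matrix $B(z\mid c)$ with $C'$ rows and positive rational entries. Define

$$Y_t(z_1,\dots,z_t)=\sum_{c'\in\{1,\dots,C'\}^T}e^{-\ell(c')}\prod_{\tau\le t}B(z_\tau\mid c'_\tau),\qquad F_t(z)=\frac{Y_t(z_1,\dots,z_{t-1},z)}{Y_{t-1}(z_1,\dots,z_{t-1})}. \tag{5}$$

The label is the rounded forecast $u_t=(\lfloor n\log F_t(z)\rfloor)_z$. It takes finitely many values, because $\min B\le F_t(z)\le1$.

**Window probes.** Choose $m,L$ and put $u_t=(\kappa_m(x_{t-L}),\dots,\kappa_m(x_{t-1}))$, with a fixed label for $t\le L$.

Enumerate all triples consisting of a probe, one of its labels $u$, and a function $\varphi\in\mathcal T$. A model $\theta\in\Theta_b$ *fits* at time $T$ if each probe and label can be given weights $w'\in[0,1]^{C_b}$ such that

$$\Big|\frac1T\sum_{t\le T}\mathbf 1\{u_t=u\}\varphi(x_t)-\sum_d w'_d\int\varphi\,dP^\theta_d\Big|\le T^{-1/4} \tag{6}$$

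for all of the first $T$ triples with $\varphi\in\mathcal T_0$. Fix a dense sequence in each $\Theta_b$. Take the smallest $b$ whose sequence contains a model that fits, and let $\hat\theta_T$ be the first such model. If none fits, return a fixed default. For ICA we write $\hat\theta_T=(\hat f_T,\hat\lambda_T)$.

Without noise we also estimate the sources. Let $\Gamma(\theta,w)$ be the law of $(y,f(y))$ when $y$ follows the mixture with weights $w$ of the source densities of $\theta=(f,\lambda)$. Fix a metric for weak convergence. Choose rational $\hat s_1,\dots,\hat s_T$ and $w$ that minimize, to within $1/T$, the distance between $\Gamma(\hat\theta_T,w)$ and the empirical law of $(\hat s_t,x_t)$.

### 3.3 COMMENT ON COMPUTATION

The estimator uses $N$, $V$, $\mathcal F$, the noise law and the code. It does not use $C$, $\pi$, the rate, or any bound on $\lambda$. Its purpose is to establish a statistical limit, and we make no claim of efficiency. With the Kolmogorov code it is measurable but not computable. With a Markov code, (5) is the usual forward recursion.

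## 4 IDENTIFIABILITY THEORY

We first prove the coding theorem for arbitrary emission laws, and then specialize it to ICA.

### 4.1 DEFINITIONS

**Definition 1.** A model $\theta'$ *shares $k$ mixtures* with the true model if there are finitely many nonnegative vectors $w^u\in\mathbb R^C$ that sum to $\pi$ and span a space of dimension at least $k$, such that each $\sum_cw^u_cP_c$ is a nonnegative combination of the laws $P^{\theta'}_d$.

**Definition 2.** Let $\mathcal G$ be the group generated by coordinate permutations, nonzero coordinate scalings and translations of $\mathbb R^N$. A sequence $\hat f_T$ *converges to $f$ up to $\mathcal G$* if it is relatively compact and each limit point equals $f\circ G$ almost everywhere for some $G\in\mathcal G$.

A *grouping* is a map $\gamma$ as in (1). For a nonempty group $j$, let $\pi(\cdot\mid j)$ be $\pi$ conditioned on $\gamma(c)=j$, and let $\bar P_j=\sum_c\pi(c\mid j)P_c$.

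The number $R_k$ is the optimal cost of $k$-means clustering of the $P_c$ in Kullback–Leibler divergence (Dhillon et al., 2003). It is positive for $k<C$ if the $P_c$ are distinct, and

$$I(c;x)-\log k\le R_k\le I(c;x),\qquad R_{k-1}\le R_k+\frac{2\log2}{k}\quad(k\ge2). \tag{7}$$

The first pair of bounds follows from the chain rule. For the last, merge the two lightest of $k$ optimal groups, whose total weight is at most $2/k$.

### 4.2 GENERAL RESULT

**Theorem 2.** *Let the emission laws be arbitrary.*

*(a) Suppose that the true model belongs to $\Theta$. Almost surely, $(\hat\theta_T)$ is relatively compact, and whenever $\operatorname{rate}_\ell<R_k$, each of its limit points shares $k+1$ mixtures with the true model.*

*(b) Fix $\pi$, a grouping $\gamma$, and $R,\varepsilon>0$. Consider finitely many $C$-tuples of emission laws, each satisfying $I(c;x\mid\gamma(c))<R$. There are a deterministic sequence of groups $(j_t)$ and a state process with the following properties. Almost surely, the states have frequencies $\pi$ and $\operatorname{rate}_K\le R$. For each tuple, the law of $(x_t)_{t\ge1}$ is within $\varepsilon$ of $\bigotimes_{t\ge1}\bar P_{j_t}$ in total variation.*

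The proof uses two lemmas. The first turns a bound on information into a bound on rank.

**Lemma 1.** *Let $u,c,z$ be finite random variables, with $u$ and $z$ independent given $c$. If the matrix $\nu(u,c)$ of joint probabilities has rank at most $k$, then $I(c;z\mid u)\ge I(c;z\mid\gamma(c))$ for some grouping $\gamma$ into at most $k$ groups.*

*Proof.* Let $\pi$ be the law of $c$ and $w_u$ its conditional law given $u$. Let $J(w)$ be the mutual information of $c$ and $z$ when $c\sim w$. Then $I(c;z\mid u)=\sum_ua_uJ(w_u)$, where $a$ is the law of $u$.

Minimize this linear function over the polytope $\{a\ge0:\sum_ua_uw_u=\pi\}$. At a vertex, the $w_u$ with $a_u>0$ are linearly independent. We may therefore assume that $u$ takes at most $k$ values.

Let $B_c$ and $\bar B_u$ be the laws of $z$ given $c$ and given $u$. Let $\gamma(c)$ minimize $\mathrm{KL}(B_c\|\bar B_u)$ over $u$. Then

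$$I(c;z\mid u)=\mathbb E\,\mathrm{KL}(B_c\|\bar B_u)\ge\mathbb E\,\mathrm{KL}(B_c\|\bar B_{\gamma(c)})\ge I(c;z\mid\gamma(c)).$$

The last step holds because an average of the divergences $\mathrm{KL}(B_c\|\cdot)$ is minimized at the corresponding average of the $B_c$. ∎

For a given probe, let $\nu_T(u,c)$ be the fraction of times $t\le T$ with $(u_t,c_t)=(u,c)$.

**Lemma 2.** *Almost surely, for all large $T$, all $c$, and each of the first $T$ triples,*

$$\Big|\frac1T\sum_{t\le T}\mathbf 1\{u_t=u,\,c_t=c\}\varphi(x_t)-\nu_T(u,c)\int\varphi\,dP_c\Big|\le T^{-1/3}. \tag{8}$$

*On this event $(\hat\theta_T)$ is relatively compact. If $\hat\theta_T\to\theta'$ and $\nu_T\to\nu$ along a subsequence, for some probe, then $\theta'$ shares $\operatorname{rank}\nu$ mixtures with the true model.*

*Proof.* For fixed $T$, the variables $\mathbf 1\{u_t=u,c_t=c\}(\varphi(x_t)-\int\varphi\,dP_c)$ are martingale differences bounded by one. By Azuma's inequality, the probability that (8) fails at time $T$ is at most $2CT\exp(-T^{1/3}/2)$. The Borel–Cantelli lemma gives the first claim.

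Suppose that the true model lies in $\Theta_b$. With weights $\nu_T(u,\cdot)$, it eventually satisfies (6) with error at most $CT^{-1/3}<T^{-1/4}$. These are finitely many continuous conditions, so some member of the dense sequence in $\Theta_b$ fits too. Hence $\hat\theta_T$ eventually lies in the compact set $\Theta_1\cup\dots\cup\Theta_b$.

Pass to a further subsequence on which the fitted weights $w'_{u,d}$ of the probe converge. Every triple is eventually among the first $T$. In the limit, (6) and (8) give $\sum_c\nu(u,c)P_c=\sum_dw'_{u,d}P^{\theta'}_d$ for each label $u$. The rows of $\nu$ sum to $\pi$, as Definition 1 requires. ∎

*Proof of Theorem 2(a).* Work on the event of Lemma 2, and suppose that $r=\operatorname{rate}_\ell<R_k$. Let $P^m_c$ be the law of $\kappa_m(x)$ in state $c$, and let $R^m_k$ be (1) computed for these laws. The posteriors of $c$ given $\kappa_m(x)$ converge by the martingale convergence theorem, so $R^m_k\to R_k$.

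Choose $m$ and $\delta>0$ with $r+2\delta<R^m_k$. Take a forecast probe with this $m$, with $C'=C$ and $1/n\le\delta$, and with

$$\sum_c\pi_c\,\mathrm{KL}\big(P^m_c\,\|\,B(\cdot\mid c)\big)\le\delta.$$

The product of the forecasts telescopes. Since $Y_0\le1$, keeping only the true sequence in $Y_T$ gives

$$\prod_{t\le T}F_t(z_t)=\frac{Y_T}{Y_0}\ge e^{-\ell(c_1,\dots,c_T)}\prod_{t\le T}B(z_t\mid c_t).$$

For each possible label $u$, fix a probability vector $\bar F_u$ that rounds to $u$. Then $F_t(z)\le e^{\delta}\bar F_{u_t}(z)$, so

$$\frac1T\sum_{t\le T}\log\frac{B(z_t\mid c_t)}{\bar F_{u_t}(z_t)}\le\frac{\ell(c_1,\dots,c_T)}T+\delta. \tag{9}$$

Let $\hat\theta_T\to\theta'$ along a subsequence, and refine it so that $\nu_T\to\nu$. By (8), the empirical law of $(u_t,c_t,z_t)$ tends to $\nu(u,c)P^m_c(z)$. Under this limit law, (9) gives

$$I(c;z\mid u)\le\sum_{u,c}\nu(u,c)\,\mathrm{KL}(P^m_c\|\bar F_u)\le r+2\delta<R^m_k.$$

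Lemma 1 forces $\operatorname{rank}\nu\ge k+1$, and Lemma 2 completes the proof. ∎

*Proof of Theorem 2(b).* We concatenate words from random codebooks. The codebooks must themselves have short descriptions, so we make their words only pairwise independent.

**Construction.** For each length $n$, fix a pattern of groups $j_1,\dots,j_n$ in which the count of each group $j$ is within one of $n\pi(\gamma^{-1}(j))$. Let $\chi_j$ map $[0,1)$ to the states of group $j$, taking the value $c$ on an interval of length $\pi(c\mid j)$. Draw independent uniform seeds $\alpha_t,\beta_t\in[0,1)$ for $t\le n$, afresh for each $n$. Put $S_n=\lceil e^{nR}\rceil$ and

$$c_t(a)=\chi_{j_t}(\alpha_t+a\beta_t \bmod 1),\qquad a=1,\dots,S_n.$$

For $a\ne a'$, the pair $(\alpha_t+a\beta_t,\alpha_t+a'\beta_t)$ is uniform on the torus. The words $c(a)$ are thus pairwise independent, each with law $\bigotimes_t\pi(\cdot\mid j_t)$.

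At stage $n=n_0,n_0+1,\dots$, output $n^3$ words of length $n$, with independent uniform indices $a$. The sequence $(j_t)_{t\ge1}$ is the corresponding concatenation of patterns. By Hoeffding's inequality and the Borel–Cantelli lemma, the state frequencies within the successive words tend to $\pi$. So do the overall frequencies.

**Rate.** Round the seeds of stage $n$ and the interval endpoints to $n^2$ binary digits. The probability that this changes any letter of the codebook is at most $2CnS_n(S_n+2)2^{-n^2}$, which is summable. Almost surely, the codebooks therefore have descriptions of length $O(n^3)$.

If time $T$ falls in stage $n$, then $T$ has order $n^5$. The codebooks used so far cost $O(n^4)$ nats, and the indices cost $RT+O(n^4)$ nats. Hence $\operatorname{rate}_K\le R$.

**Output law.** Fix one tuple of emission laws, and put $I=I(c;x\mid\gamma(c))$ and $\Delta=e^{n(I+R)/2}$. Given the seeds, one block has density $S_n^{-1}\sum_aL_a$ with respect to $\bigotimes_{t\le n}\bar P_{j_t}$, where

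$$L_a(x_1,\dots,x_n)=\prod_{t\le n}\frac{dP_{c_t(a)}}{d\bar P_{j_t}}(x_t).$$

At almost every point, the $L_a$ are pairwise independent with mean one. Split each according to whether $L_a\le\Delta$. The lower part has variance at most $\Delta$, and we bound the upper part in mean. This gives

$$\mathbb E\,\Big\|S_n^{-1}\sum_aL_a-1\Big\|_1\le\sqrt{\Delta/S_n}+2\Pr\Big(\sum_{t\le n}\iota_t>\log\Delta\Big). \tag{10}$$

Here the $\iota_t=\log(dP_{c_t}/d\bar P_{j_t})(x_t)$ are independent, with $c_t\sim\pi(\cdot\mid j_t)$ and $x_t\sim P_{c_t}$.

The $\iota_t$ are integrable and bounded above by $-\log\min_c\pi_c$, and their sum has mean $nI+O(1)$. Truncate them from below at a level that raises each mean by less than $(R-I)/4$. Hoeffding's inequality then shows that (10) is at most $e^{-\delta n}$ for some $\delta>0$ and all large $n$.

The blocks are independent given the seeds, so the distance for the whole trajectory is at most the sum of the block distances. Averaging over the seeds bounds it by $\sum_{n\ge n_0}n^3e^{-\delta n}$. For large $n_0$ this is below $\varepsilon$ for all the given tuples. ∎

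#### 4.2.1 Comments on Theorem 2

A rate strictly between $R_{k+1}$ and $R_k$ thus guarantees exactly $k+1$ independent mixtures. This is a worst-case statement, and particular sequences may supply more.

The case $k=C-1$ is useful beyond ICA. Suppose that every model in $\Theta$ has exactly $C$ linearly independent emission laws, and that every probability measure in their span is a convex combination of them. Two such models that share $C$ mixtures have the same span, hence the same simplex and the same vertices. Below $R_{C-1}$, the emission laws themselves are then recovered up to order, with no Markov assumption.

### 4.3 THE THRESHOLD FOR INDEPENDENT COMPONENTS

Two further lemmas show that $N+1$ is the number of mixtures that nonlinear ICA needs. The proofs for this subsection are in Appendix A.

**Lemma 3.** *Let $(f',\lambda')$ be a model of the form (3)–(4), with any finite number of states and arbitrary parameters. Suppose that one of the following holds.*

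*(i) The true $\lambda$ is generic, and the models share $N+1$ mixtures.*

*(ii) The true $\lambda$ satisfies the rank condition, and the models share $C$ mixtures.*

*Then $f'=f\circ G$ almost everywhere for some $G\in\mathcal G$.*

The mixture weights in Lemma 3 are arbitrary. This matters because they are dictated by the hidden sequence and cannot be assumed generic.

**Lemma 4.** *Let $q_1,\dots,q_k$ be smooth positive densities on $\mathbb R^N$, with $k\le N$. There is a piecewise smooth bijection $h$ that preserves every $q_j$, is the identity outside a compact set of arbitrarily small volume, and is not almost everywhere the identity. If $k\le N-1$, it can be chosen to be a $C^\infty$ diffeomorphism.*

Such an $h$ does not agree almost everywhere with any element of $\mathcal G$. We can now state the main result.

**Theorem 3.**

*(a) Let $\ell$ be any code, let $\mathcal F$ be admissible, let $f\in\mathcal F$, and let $\lambda$ be generic. Almost surely on the event $\operatorname{rate}_\ell<R_N$, the estimates $\hat f_T$ converge to $f$ up to $\mathcal G$. Without noise, we also have*

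$$\inf_{G\in\mathcal G}\ \frac1T\sum_{t\le T}\min\{1,|G(\hat s_t)-s_t|\}\longrightarrow0. \tag{11}$$

*For every $\lambda$ that satisfies the rank condition, generic or not, the same holds with $R_{C-1}$ in place of $R_N$.*

*(b) Let $f,\lambda,\pi$ be arbitrary, and let $R>R_N$ and $\varepsilon>0$. There are a map $h$ as in Lemma 4 and a state process, with frequencies $\pi$ and $\operatorname{rate}_K\le R$ almost surely, such that the laws of $(x_t)_{t\ge1}$ under $f$ and $f\circ h$ are within $\varepsilon$ in total variation.*

*Consequently, for every estimator there is a deterministic sequence with frequencies $\pi$ and $\operatorname{rate}_K\le R$ on which, for one of these two mixing functions, convergence up to $\mathcal G$ fails with probability at least $(1-\varepsilon)/2$. If $N\ge2$ and $R>R_{N-1}$, then $h$ can be a $C^\infty$ diffeomorphism.*

Below $R_N$ every admissible class can therefore be learned, while above it even a class of two functions can be unlearnable. If only smooth embeddings are allowed, (7) places the threshold between $R_N$ and $R_N+(2\log2)/N$.

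The state process in (b) is nonstationary. Stationarity raises the threshold to

$$H_N=\min_{\gamma:\{1,\dots,C\}\to\{1,\dots,N\}}H\big(c\mid\gamma(c)\big).$$

When $C>N$ we have $H_N>R_N$, because the mutually absolutely continuous $P_c$ give $H(c\mid x,\gamma(c))>0$ for every such $\gamma$.

**Theorem 4.** *Let the states be stationary and ergodic with marginal $\pi$, and let the observations be drawn independently given the state sequence.*

*(a) Suppose that $\lambda$ is generic and the entropy rate of the states is below $H_N$. Then every model (3)–(4) with the same law of observations has $f'=f\circ G$ almost everywhere, for some $G\in\mathcal G$. If $f\in\mathcal F$, the conclusions of Theorem 3(a) hold almost surely, whichever code is used.*

*(b) For all $f,\lambda,\pi$, there is such a state process with entropy rate exactly $H_N$ for which $f$ and $f\circ h$ give the same law of observations, with $h$ as in Lemma 4.*

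## 5 EXAMPLES

We illustrate the thresholds with generic parameters and the sizes simulated by Hälvä and Hyvärinen (2020): $N=5$, $C=11$ and uniform $\pi$.

**Stationary states.** The optimal groups for $H_5$ have sizes $3,2,2,2,2$, so

$$H_5=(3\log3+8\log2)/11\approx0.80.$$

Every stationary ergodic process with entropy rate below this value identifies the components, whatever its memory. The simulated Markov chain has entropy rate about $0.056$. More generally, $H_N>\log2$ when $C=2N+1$ and $\pi$ is uniform, so one bit per step is always allowed.

**Arbitrary change points.** Suppose that the state changes at no more than 1% of the time steps. An adversary who watches the data may choose the times and the new states, subject to the frequencies $\pi$. Listing the changes costs less than $0.08$ nats per step. Since $R_5\ge H_5-H(c\mid x)$, Theorem 3 applies whenever $H(c\mid x)<0.72$.

**No local structure.** Let the states be the digits of the base-11 Champernowne sequence, in which all words of a given length are equally frequent. Every fixed window of observations then has the limiting statistics of i.i.d. data. By Lemma 4 with $k=1$, these statistics cannot identify $f$. Yet the sequence is computable, so $\operatorname{rate}_K=0$. The estimator with the Kolmogorov code recovers $f$ without being told which computable sequence was used.

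## 6 CONCLUSION

Unsupervised nonlinear ICA needs neither segment labels nor a model of how they evolve. A short description of the hidden sequence suffices, and the permitted length is exactly $R_N$ nats per step, or $H_N$ for stationary ergodic states. Three questions remain open: the exact threshold for smooth mixing, the extension to autocorrelation within states, and the existence of efficient estimators for useful classes of codes.

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Balsells-Rodas, C., Wang, Y., and Li, Y. (2024). On the identifiability of switching dynamical systems. *ICML*.

Balsells-Rodas, C., Xiang, Z., Sumba, X., and Li, Y. (2026). End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.

Brudno, A. A. (1983). Entropy and the complexity of the trajectories of a dynamical system. *Transactions of the Moscow Mathematical Society*.

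Crutchfield, J. P. and Feldman, D. P. (2003). Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos*, 13.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59.

Dhillon, I. S., Mallela, S., and Kumar, R. (2003). A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 3.

Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26.

Hälvä, H. and Hyvärinen, A. (2020). Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. *UAI*.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E., and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39.

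Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 52.

Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12.

Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.

Merhav, N. and Feder, M. (1998). Universal prediction. *IEEE Trans. Inf. Theory*, 44.

Ryabko, D. (2020). Time-series information and unsupervised learning of representations. *IEEE Trans. Inf. Theory*, 66.

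Solomonoff, R. J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Trans. Inf. Theory*, 24.

Song, X., et al. (2023). Temporally disentangled representation learning under unknown nonstationarity. *NeurIPS*.

Song, X., et al. (2024). Causal temporal representation learning with nonstationary sparse transition. arXiv:2409.03142.

Weinberger, N. and Merhav, N. (2017). Channel detection in coded communication. *IEEE Trans. Inf. Theory*, 63.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21.

## Appendix A: Proofs

### Proof of Lemma 3

A polynomial is *separable* if it is a sum of polynomials in single coordinates. Primes refer to the second model. Transcendence degrees are over $\mathbb C$ unless stated otherwise.

**Step 1: matching density ratios.** Let $W\ni\pi$ be the span of the shared weights, and put $q_w=\sum_cw_cp_c$. As in Khemakhem et al. (2020), the noise can be cancelled by Fourier transformation. For each $w\in W$ we obtain $f_*q_w=f'_*q'_w$, where $q'_w$ is a linear combination of the $p'_d$. Both $q=q_\pi$ and $q'=q'_\pi$ are probability mixtures, and so are everywhere positive.

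Injective Borel maps have Borel images and Borel inverses. Thus $h=f'^{-1}\circ f$ is defined almost everywhere, is injective, and satisfies $h_*q_w=q'_w$. Such a map preserves Radon–Nikodym derivatives, so

$$q_w/q=(q'_w/q')\circ h\quad\text{a.e., for each }w\in W. \tag{12}$$

Choose linearly independent vectors $\pi,w^1,\dots,w^N$ in $W$. Put $\Phi_j=q_{w^j}/q$, $\Phi'_j=q'_{w^j}/q'$ and $r_c=p_c/q$. The $r_c$ satisfy the $N+1$ independent linear equations

$$\sum_c\pi_cr_c=1,\qquad\sum_cw^j_cr_c=\Phi_j\quad(j=1,\dots,N). \tag{13}$$

We treat case (i) in Steps 2–6, where $C\ge N+1$. Genericity is used through the following fact.

(∗) *Take rational combinations of the $Q_c$ with linearly independent weight vectors. Their nonconstant coefficients are algebraically independent over $\mathbb Q$.*

This holds because the weights extend to an invertible rational matrix. In particular, up to $N$ such combinations have independent gradients at the origin, and are therefore algebraically independent functions.

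**Step 2: $\det D\Phi$ is not identically zero.** Suppose otherwise. Choose a point $s^0$ at which $D\Phi$ has its maximal rank and every $N$-tuple as in (∗) has nonzero Jacobian. The second requirement excludes only countably many proper algebraic sets. By the constant rank theorem, $\Phi$ is constant along an analytic curve through $s^0$ with nonzero velocity there.

The rational span of the $Q_c-Q_1$ has dimension $C-1$. Let $m$ be the dimension of the subspace of functions that are constant on the curve. By the choice of $s^0$, we have $m\le N-1$, and the curve lies in an algebraic set that is smooth of dimension $N-m$ at $s^0$. Its coordinates thus generate a field of transcendence degree at most $N-m$.

On the curve, the equations (13) have constant right-hand sides. Adjoining the $r_c$ therefore adds at most $C-N-1$ to the degree. The resulting field contains $Q_c-Q_1$ and $e^{Q_c-Q_1}=r_c/r_1$. Since $C-1-m\ge1$, Theorem 1 gives

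$$(C-1-m)+1\le(N-m)+(C-N-1),$$

which is false.

**Step 3: analytic branches of $h$.** By Step 2, $\Phi$ is a local diffeomorphism outside a null set. By Sard's theorem, $\Phi(s)$ is then a regular value of $\Phi'$ for almost every $s$. So (12) shows that almost every $s$ satisfies $h(s)=\eta(s)$ for one of countably many maps $\eta=(\Phi')^{-1}\circ\Phi$. Each $\eta$ is an analytic diffeomorphism from a ball onto its image, defined by a local inverse of $\Phi'$.

Fix a branch for which $E=\{h=\eta\}$ has positive measure. As $h$ is injective and $h_*q=q'$, we have $\int_Aq=\int_{\eta(A)}q'$ for every Borel set $A\subset E$. Hence

$$q=\pm(q'\circ\eta)\det D\eta \tag{14}$$

almost everywhere on $E$, and by analyticity on the whole ball.

**Step 4: the exponents satisfy $N+1$ relations.** Work modulo constants. Let $\Lambda$ be the rational span of the $Q_c$, which has dimension $C$. Let $\Lambda'$ be the rational span of the $Q'_d\circ\eta$, of dimension $n'$. Put $m=\dim(\Lambda\cap\Lambda')$. We build a field in three stages.

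1. The fields $\mathbb C(s)$ and $\mathbb C(\eta)$ both contain $\Lambda\cap\Lambda'$. By (∗), $\mathbb C(s,\eta)$ has transcendence degree at most $2N-\min(m,N)$.
2. Adjoining all $p'_d\circ\eta$ adds at most $n'$. The field now contains $\Phi=\Phi'\circ\eta$.
3. Adjoining all $r_c$ adds at most $C-N-1$, by (13).

The identity

$$\partial_ir_c=r_c\Big(\partial_iQ_c-\sum_{b}\pi_br_b\,\partial_iQ_b\Big)$$

shows that this field contains the entries of $D\Phi$. It also contains those of $(D\Phi')\circ\eta$, and hence $\det D\eta$. By (14) it contains $q$, and so every $e^{Q_c}=r_cq$.

The Jacobian of the $Q_c$ has rank $N$. Theorem 1 now gives

$$(C+n'-m)+N\le 2N-\min(m,N)+n'+(C-N-1).$$

This says that $m\ge\min(m,N)+1$, so $m\ge N+1$.

**Step 5: each branch lies in $\mathcal G$.** By Step 4, $\Psi=\Psi'\circ\eta$ for two $(N+1)$-tuples of separable polynomials of degree at most $V$, with $\Psi$ as in (∗). Let $a=(a_{j,i,v})$ be the $J=(N+1)NV$ nonconstant coefficients of $\Psi$.

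We claim that $\Psi$ is generically one-to-one on $\mathbb C^N$. Almost every $s$ has coordinates algebraically independent over $\mathbb Q(a)$. Suppose that $\Psi(s)=\Psi(\tilde s)$ for such an $s$ and some $\tilde s\ne s$. These are $N+1$ independent linear equations for $a$ over $\mathbb Q(s,\tilde s)$, since each is nontrivial and involves its own coefficients. Therefore

$$J+N\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(a,s,\tilde s)\le2N+J-(N+1),$$

a contradiction.

A generically one-to-one complex polynomial map is birational onto the closure of its image. So $s$ is a rational function of $\Psi(s)$. It follows that $G=\eta^{-1}$, whose image is open, is a rational map with $\Psi\circ G=\Psi'$.

The matrix $(a_{j,i,V})_{j,i}$ has rank $N$, which gives $|s|^V=O(1+|\Psi(s)|)$ on $\mathbb C^N$. Thus $|G(y)|=O(1+|y|)$ away from the poles of $G$. By the Riemann extension theorem and Liouville's theorem, $G(y)=Ay+b$. The matrix $A$ is real and invertible.

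Since $\Psi'$ is separable, its mixed second derivatives vanish. Evaluating them where $G(y)=0$ gives

$$\sum_ia_{j,i,2}A_{il}A_{il'}=0\qquad\text{for all }j\text{ and all }l\ne l'.$$

The matrix $(a_{j,i,2})_{j,i}$ has rank $N$, so every product $A_{il}A_{il'}$ vanishes. Each row of $A$ has exactly one nonzero entry, and $G\in\mathcal G$.

**Step 6: the branches coincide.** By (14) and analyticity, each branch satisfies $|\det A|\,q\circ G=q'$ on $\mathbb R^N$. For two branches $G_1,G_2$, the map $S=G_1G_2^{-1}$ therefore makes $q\circ S$ proportional to $q$.

Exponentials of polynomials that are distinct modulo constants are linearly independent. As all $\pi_c$ are positive, $Q_c\circ S=Q_{\sigma(c)}+\text{const}$ for some permutation $\sigma$ of the states. Write $S(s)_i=\alpha_is_{\tau(i)}+\beta_i$. The leading coefficients satisfy $\alpha_i^V\lambda_{c,i,V}=\lambda_{\sigma(c),\tau(i),V}$. For $c\ne d$ this gives

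$$\lambda_{c,i,V}\,\lambda_{\sigma(d),\tau(i),V}=\lambda_{d,i,V}\,\lambda_{\sigma(c),\tau(i),V}.$$

By algebraic independence, $\sigma$ and $\tau$ are identities, and so $\alpha_i^V=1$. The coefficients of degree $V-1$ then give

$$V\alpha_i^{V-1}\beta_i\,\lambda_{c,i,V}+(\alpha_i^{V-1}-1)\,\lambda_{c,i,V-1}=0\qquad\text{for all }c.$$

The vectors $(\lambda_{c,i,V})_c$ and $(\lambda_{c,i,V-1})_c$ are linearly independent. Hence $\beta_i=0$ and $\alpha_i=1$. All branches agree, so $h=G^{-1}$ and $f'=f\circ G$ almost everywhere.

**Step 7: case (ii).** Now $W=\mathbb R^C$. By the rank condition, each $s_i^v$ is an affine function of the $\log(r_c/r_1)$. So $r=(r_c)$ is an injective immersion, and we may take for $\Phi$ any $N$ of its coordinates whose Jacobian is not identically zero. Step 3 applies unchanged. On each branch, (12) and analyticity give $r=r'\circ\eta$, where $r'$ is a fixed rational function of the ratios $p'_d/p'_1$.

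Modulo constants, let $\Lambda$ and $\Lambda'$ now be the rational spans of the $Q_c-Q_1$ and of the $(Q'_d-Q'_1)\circ\eta$. Let $n,n',m$ be the dimensions of $\Lambda$, $\Lambda'$ and their intersection. Let $\rho$ be the generic Jacobian rank of the intersection. Then $\mathbb C(s,\eta)$ has transcendence degree at most $2N-\rho$. Adjoining the $(p'_d/p'_1)\circ\eta$ adds at most $n'$, and produces every $p_c/p_1$. Theorem 1 gives

$$n+n'-m+N\le2N-\rho+n',\qquad\text{that is,}\qquad n-m\le N-\rho.$$

Up to a constant, a separable polynomial of degree at most $V$ is determined by its gradients at $V$ points that differ in every coordinate. The real span of $\Lambda\cap\Lambda'$ therefore has dimension at most $V\rho$. The real span of $\Lambda$ has dimension $NV$, so

$$NV\le(n-m)+V\rho\le N-\rho+V\rho.$$

As $V\ge2$, this forces $\rho=N$ and $m=n$. Thus every $s_i^v$ with $v\le V$ is a separable polynomial of degree at most $V$ in $y=\eta(s)$.

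We finish by comparing degrees, as Hälvä and Hyvärinen (2020) do for Gaussians. The cases $v=1$ and $v=V$ show that $s_i$ is affine in $y$. The case $v=2$ shows that it involves only one coordinate. So $G=\eta^{-1}\in\mathcal G$. Every branch satisfies $r\circ G=r'$ on $\mathbb R^N$, and $r$ is injective, so the branches coincide. ∎

### Proof of Lemma 4

On some open set, the map $(q_2/q_1,\dots,q_k/q_1)$ has constant rank $r\le k-1\le N-1$. Choose local coordinates $y$ in which it depends only on $y_1,\dots,y_r$. Replace $y_N$ by an antiderivative, in $y_N$, of the density of $q_1$ in these coordinates. Now $q_1$ has density one, and the density of each $q_j$ depends only on $y_1,\dots,y_r$.

Centre the coordinates at zero. Let $h$ change the sign of $y_N$ inside a small coordinate ball, and be the identity elsewhere. It preserves volume in $y$ and fixes $y_1,\dots,y_r$, so it preserves each $q_j$.

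If $k\le N-1$, then $r\le N-2$. We may instead rotate $(y_{N-1},y_N)$ by an angle that is a nonzero smooth function of $|y|^2$ vanishing outside the ball. This twist, familiar from Hyvärinen and Pajunen (1999), is a volume-preserving diffeomorphism. ∎

### Proof of Theorem 3

**(a)** The convergence of $\hat f_T$ follows from Theorem 2(a), with $k=N$ or $k=C-1$, and Lemma 3.

Now suppose that there is no noise. By the martingale law of large numbers, the empirical law of $(s_t,x_t)$ tends almost surely to the law of $(s,f(s))$ with $s\sim q$. Any subsequence has a further subsequence on which $\hat\theta_T\to\theta'=(f\circ G,\lambda')$ and the chosen mixture weights tend to some $w$.

By the proof of Lemma 3, $G^{-1}$ maps $q$ to a mixture of the $p'_d$, with weights $\pi'$, say. So the empirical law of $(G^{-1}(s_t),x_t)$ tends to $\Gamma(\theta',\pi')$. The map $\Gamma$ is jointly continuous, because the mixing functions converge in measure and the densities converge in $L^1$. The minimized distance therefore tends to zero, and the empirical law of $(\hat s_t,x_t)$ tends to $\Gamma(\theta',w)$.

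The empirical laws of $(s_t,\hat s_t,x_t)$ are consequently tight. Under any limit, $f(s)=x=f(G(\hat s))$ almost surely. Injectivity gives $s=G(\hat s)$, which proves (11).

**(b)** Let $\gamma$ attain $R_N$, or $R_{N-1}$ for the smooth statement. Apply Lemma 4 to the densities $\sum_c\pi(c\mid j)p_c$ of its nonempty groups. Then $f$ and $f\circ h$ have the same group laws $\bar P_j$.

In state $c$, their emission laws differ in total variation by at most the $p_c$-mass of the set where $h$ is not the identity. The conditional entropy of a finite variable is continuous in total variation. For a small enough set, both models therefore satisfy $I(c;x\mid\gamma(c))<R$. Apply Theorem 2(b) to both with tolerance $\varepsilon/2$, and use the triangle inequality.

A sequence cannot converge up to $\mathcal G$ to both $f$ and $f\circ h$, since injectivity of $f$ would then make $h$ agree almost everywhere with an element of $\mathcal G$. The two success probabilities thus sum to at most $1+\varepsilon$. Conditioning on the states in the worse of the two models gives the deterministic sequence. ∎

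### Proof of Theorem 4

**(a)** Choose $L$ with $H(c_{L+1}\mid c_1,\dots,c_L)<H_N$. Lemma 1, with $z=c$, shows that the joint probability matrix of $(c_1,\dots,c_L)$ and $c_{L+1}$ has rank at least $N+1$.

The $p_c$ are linearly independent, and this property survives both $f$ and the noise. For large $m$, the matrix $(P^m_c(z))$ therefore has rank $C$. Let $\nu$ be the joint probability matrix of $(\kappa_m(x_1),\dots,\kappa_m(x_L))$ and $c_{L+1}$. It arises from the previous joint matrix through the $L$-th Kronecker power of an injective linear map. Hence $\operatorname{rank}\nu\ge N+1$.

For the corresponding window probe and $t>L$,

$$\Pr(u_t=u,\ x_t\in\cdot\,)=\sum_c\nu(u,c)P_c.$$

Under any other model with the same law of observations, the left side is a nonnegative combination of that model's emission laws. The models share $N+1$ mixtures, and Lemma 3 proves identifiability.

The joint process of states and observations is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. So $\nu_T\to\nu$ almost surely. Lemmas 2 and 3 give the convergence of $\hat f_T$, and (11) follows as before.

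**(b)** Let $\gamma$ attain $H_N$. Generate $(j_t)$ by coding an irrational rotation, started uniformly, with intervals of lengths $\pi(\gamma^{-1}(j))$. This process is stationary and ergodic with zero entropy rate. Given it, draw the $c_t$ independently from $\pi(\cdot\mid j_t)$.

The states are stationary and ergodic with marginal $\pi$. Since $j_t=\gamma(c_t)$, their entropy rate is $H(c\mid\gamma(c))=H_N$. Given $(j_t)$, the sources are independent, with densities $\sum_c\pi(c\mid j_t)p_c$. Lemma 4 provides a map $h$ that preserves all these densities, and hence the law of the whole source process. ∎
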